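# Frequency of the FLP Anomaly in Random Programs with Generalized Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the FLP semantics, a program with non-convex generalized atoms can lose a supported model to countermodels that are all unsupported. Alviano and Faber introduced supportedly stable (SFLP) answer sets to repair this anomaly, and illustrated it on a game with two players. We ask how often it arises when there are many players. We consider programs with $n$ atoms and exactly one rule per atom, whose body is a uniformly random Boolean function of $k$ uniformly random atoms, and let $n$ tend to infinity. For $k\le 4$, the PSP, FLP and SFLP semantics coincide with high probability, and the expected number of answer sets tends to $1-k/4$. For each fixed $k\ge 5$, there is with high probability no FLP answer set, but SFLP answer sets reappear with probability bounded away from zero. If $k$ tends to infinity at any rate, their number converges to a Poisson distribution with mean $1/e$. Consequently, among all programs with exactly one rule per atom, the fraction having an SFLP answer set but no FLP answer set tends to $1-e^{-1/e}\approx 0.308$.

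## Introduction

In Answer Set Programming (ASP), rule bodies often contain aggregates, external atoms or abstract constraints. Each of these is a Boolean function of several propositional atoms, and is called a generalized atom. Recursion through generalized atoms is usually interpreted by the PSP semantics (Pelov, Denecker, and Bruynooghe 2007; Son and Pontelli 2007) or by the more liberal FLP semantics (Faber, Pfeifer, and Leone 2011).

Alviano and Faber (2014; 2015) argued that even FLP rejects too much. In their example, each of two players confesses exactly when both make the same choice. The outcome in which both confess is a supported model. FLP rejects it because of two smaller models, neither of which is supported, and the program is left without answer sets. Their SFLP semantics admits only supported countermodels and accepts this outcome. They proved that SFLP and FLP agree on convex programs, suggested that this is why the anomaly had gone unnoticed, and called for more examples.

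In this paper we ask whether their example is an exception or a typical case. We take their game with $n$ players, each following a random strategy that depends on $k$ randomly chosen players, and estimate the probability that SFLP gives an answer where FLP gives none.

The behavior does not change where convexity is lost. A constant fraction of the bodies is non-convex already for $k=2$, yet the three semantics agree with high probability up to $k=4$. Answer sets become rarer as $k$ grows, and at $k=4$ they vanish under all three semantics. From $k=5$ on, the SFLP answer sets return and the others do not. For large $k$ the anomaly affects about 31% of the programs.

Random logic programs have been studied before, to our knowledge only without generalized atoms. For negative two-literal programs, Wang, Wen, and Mu (2015) determined the limiting expected number of answer sets, and Wen et al. (2016) proved a phase transition for consistency. All supported models of such programs are stable, so our question does not arise there. The supported models of our programs are the fixed points of the random Boolean networks of Kauffman (1969), whose dynamics become critical at $k=2$ (Derrida and Pomeau 1986). Fixed points of sparse networks were recently analyzed by Marcus et al. (2026), in part through short cycles, which we also use. Our subject is which fixed points pass the different stability tests, and this has a different threshold.

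We first recall the three semantics and introduce random programs. We then describe the countermodels of a typical supported model. The two subsequent sections prove the results for fixed and for growing arity, and the last one discusses what remains open.

## Syntax and Semantics

### Syntax

Let $\mathcal B$ be a set of $n$ propositional atoms. An *interpretation* is a subset of $\mathcal B$. A *generalized atom* $A$ is a Boolean function on interpretations, and $I\models A$ means that $A$ is true at $I$. It is *convex* if it is true at $J$ whenever it is true at a subset and at a superset of $J$.

**Definition 1 (Programs).** In this paper, a *program* is a set $P=\{a\leftarrow A_a \mid a\in\mathcal B\}$ with exactly one rule per atom, where each $A_a$ is a generalized atom.

**Example 1.** The game of Alviano and Faber is the program $P_1$ with the rules
$$a\leftarrow \mathit{COUNT}(\{a,b\})\ne 1,\qquad b\leftarrow \mathit{COUNT}(\{a,b\})\ne 1 .$$

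### PSP, FLP and SFLP Semantics

An interpretation $I$ is a *model* of a set of rules if it contains the head of each rule whose body is true at $I$. It is a *supported model* if it consists of exactly these heads. We write $T(I)=\{a\mid I\models A_a\}$, so the supported models of $P$ are the fixpoints of $T$. The *reduct* $P^I$ consists of the rules whose bodies are true at $I$. A *countermodel* of $I$ is a model $J\subsetneq I$ of $P^I$.

**Definition 2 (Answer Sets).** A model $I$ of $P$ is

- a *PSP answer set* if it is the least fixpoint of the operator that maps $J\subseteq I$ to $\{a\mid L\models A_a \text{ whenever } J\subseteq L\subseteq I\}$;
- an *FLP answer set* if it has no countermodel;
- an *SFLP answer set* if it is supported and no $J\subsetneq I$ is a supported model of $P^I$.

We write $PSP(P)$, $FLP(P)$ and $SFLP(P)$ for the respective sets. We call $P$ *anomalous* if $FLP(P)=\emptyset$ and $SFLP(P)\neq\emptyset$.

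It is convenient to describe a countermodel by the atoms withdrawn from $I$. For a supported model $I$ and $X\subseteq I$, let
$$D(X)=I\setminus T(I\setminus X),\qquad U(X)=\bigcup_{Y\subseteq X}D(Y).$$
Thus $D(X)$ contains the atoms that lose their support when $X$ is withdrawn.

**Proposition 1.** *Answer sets of all three kinds are supported models. A supported model $I$ is*

1. *a PSP answer set iff no nonempty $X\subseteq I$ satisfies $X=U(X)$;*
2. *an FLP answer set iff no nonempty $X\subseteq I$ satisfies $X\subseteq D(X)$;*
3. *an SFLP answer set iff no nonempty $X\subseteq I$ satisfies $X=D(X)$.*

*Proof.* The PSP operator maps $I$ to $T(I)$, and an unsupported model $I$ has the countermodel $T(I)$. This gives the first claim. For supported $I$, the PSP operator maps $I\setminus X$ to $I\setminus U(X)$. The rules of $P^I$ whose bodies are true at $I\setminus X$ have the heads $I\setminus D(X)$. The three items follow. ∎

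As $U$ is monotone, any $X\subseteq D(X)$ is contained in a fixpoint of $U$. This yields the known inclusions $PSP(P)\subseteq FLP(P)\subseteq SFLP(P)$.

**Example 2.** The only supported model of $P_1$ is $I=\{a,b\}$. We have $D(\{a\})=D(\{b\})=I$ and $D(I)=\emptyset$. Hence $P_1$ is anomalous.

## Random Programs

**Definition 3 (Random Programs).** The random program $P_{n,k}$ of *arity* $k\ge1$ is obtained by choosing, for each atom $a$, *arguments* $v_{a,1},\dots,v_{a,k}\in\mathcal B$ and a *table* $\varphi_a:\{0,1\}^k\to\{0,1\}$. All choices are uniform and independent. An interpretation *selects* the row of $\varphi_a$ given by the truth values of the arguments, and $A_a$ takes the value in that row.

As in $P_1$, an atom may be its own argument. Arguments may also repeat, and we always count them with multiplicity. Limits are taken as $n\to\infty$, and *with high probability* (whp) means with probability tending to 1. Table 1 summarizes the results.

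**Table 1:** Answer sets of $P_{n,k}$.

| Arity | FLP | SFLP | Probability of being anomalous |
|---|---|---|---|
| $k\le3$ | mean number $\to 1-k/4$ | same as FLP, whp | $\to0$ |
| $k=4$ | none, whp | none, whp | $\to0$ |
| fixed $k\ge5$ | none, whp | mean number bounded away from 0 | bounded away from 0 and 1 |
| $k\to\infty$ | none, whp | number $\to$ Poisson$(1/e)$ | $\to1-e^{-1/e}$ |

The intuition is as follows. An atom occurs on average $k$ times as an argument. About half of these rules belong to the reduct, and each of their bodies turns false with probability $1/2$ when the atom is withdrawn. So one withdrawal removes the support of
$$\lambda=k/4$$
atoms on average. Any cycle of such losses refutes an FLP answer set. To refute an SFLP answer set, one must also withdraw everything else that loses support and reach a consistent state. For $\lambda>1$ the losses can spread through the whole program without reaching one.

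We use planting, a standard device for random constraint problems (Achlioptas and Coja-Oghlan 2008). Every $I$ is a supported model with probability $2^{-n}$, and $\Pr_I$ denotes probability conditioned on this event. Under $\Pr_I$ the rules are still independent and the arguments are still uniform. In each table, the entry selected by $I$ is fixed and the others are independent fair bits. For each of the three semantics $\mathcal F$,
$$\mathbb E\,|\mathcal F(P_{n,k})|=2^{-n}\sum_I \Pr\nolimits_I\big(I\in\mathcal F(P_{n,k})\big).\tag{1}$$
Call $I$ *balanced* if $N=|I|$ satisfies $|N-n/2|\le n^{2/3}$. The other interpretations contribute $o(1)$ to (1). Asymptotic statements under $\Pr_I$ will refer to arbitrary sequences of balanced interpretations, and therefore hold uniformly over them.

Let $X$ be a set of $m$ atoms. Under $\Pr_I$, each body independently takes different values at $I$ and at the symmetric difference $I\triangle X$ with probability
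$$q_m=\tfrac12\big(1-(1-m/n)^k\big),$$
the function studied by Derrida and Pomeau (1986). Put $\beta(N,q,m)=\binom Nm q^m(1-q)^{N-m}$. The expected number of fixpoints of $D$ of size $m$ is then $\beta(N,q_m,m)$.

We need two standard facts. First, relative entropy dominates squared Hellinger distance, so for $x=m/N$,
$$\beta(N,q,m)\le \beta(N,x,m)\,e^{-N(\sqrt x-\sqrt q)^2}.\tag{2}$$
Here $\beta(N,x,m)$ is at most 1, and by Stirling's formula it is $O(N^{-1/2})$ if $x$ is bounded away from 0 and 1. Second, finitely many counting variables converge in distribution to independent Poisson variables if all their joint factorial moments converge to the corresponding Poisson moments (Janson, Łuczak, and Ruciński 2000, Section 6.1).

## Countermodels

In this section $k$ is fixed, and probabilities refer to $\Pr_I$.

### Small Withdrawals

An atom $a\in I$ is *tied to* $X\subseteq I$ if it has exactly one argument in $X$ and $a\in D(X)$. Whether this holds depends only on the position of that argument, and not on the rest of $X$. For an atom with at most one argument in $X$, being tied to $X$, belonging to $D(X)$ and belonging to $U(X)$ are equivalent.

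**Definition 4 (Cycles and Traps).** Let $X\subseteq I$ be nonempty, with all its atoms tied to $X$. Let $\pi_X:X\to X$ map each atom to its argument in $X$.

- $X$ is a *cycle* if $\pi_X$ is a cyclic permutation.
- $X$ is a *trap* if the graph of $\pi_X$ is connected, and every atom of $I\setminus X$ has at most one argument in $X$ and is not tied to $X$.

A cycle satisfies $X\subseteq D(X)$ and refutes $I$ under FLP. A trap satisfies $X=D(X)$ and refutes $I$ under SFLP as well.

**Example 3.** In $P_1$, the set $\{a\}$ is a cycle. It is not a trap, because $b$ is also tied to it.

Call a set $S$ *dense* if its atoms together have more than $|S|$ arguments in $S$. The expected number of dense sets of a fixed size $s$ is at most $n^s\binom{ks}{s+1}(s/n)^{s+1}=O(1/n)$.

**Proposition 2.** *Fix $M$. With high probability, every nonempty fixpoint of $D$ or $U$ with at most $M$ atoms contains a trap.*

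*Proof.* We may assume that no set of at most $M+1$ atoms is dense. Let $X$ be such a fixpoint. Every atom of $X$ has an argument in $X$, and hence exactly one. No other atom $a$ has two, since $X\cup\{a\}$ would be dense. So the atoms tied to $X$ are exactly those of $X$.

Let $X'$ be a connected component of $\pi_X$. Its atoms are tied to $X'$. An atom of $I\setminus X'$ with an argument in $X'$ lies outside $X$, so it is tied neither to $X$ nor to $X'$. Thus $X'$ is a trap. ∎

One more local configuration will serve to suppress large countermodels.

**Definition 5 (Guards).** For $k\ge2$, an atom $a\in I$ is a *guard* if $v_{a,1}=a$ and $\varphi_a(y_1,\dots,y_k)=\neg y_1\vee y_2$.

The body of a guard stays true when the guard itself is withdrawn. So a fixpoint of $D$ contains no guard, and consequently does not contain the second argument of a guard either. Each $a\in I$ is a guard with probability $g=2^{1-2^k}N/n^2$, and its second argument is then uniform in $I$. We have $Ng\to\gamma:=2^{-1-2^k}$. For $k=1$ we put $g=\gamma=0$.

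Let $c_m$ be the number of maps of an $m$-element set to itself whose graph is connected, and let
$$\sigma_M=\sum_{m=1}^M\frac{\lambda^m}{m},\qquad \tau_M=\sum_{m=1}^M\frac{c_m}{m!}\,(\lambda e^{-\lambda})^m .$$

**Proposition 3.** *Fix $M$. The number of traps of size at most $M$ and the number of guards converge to independent Poisson variables with means $\tau_M$ and $\gamma$. The number of cycles of size at most $M$ converges to a Poisson variable with mean $\sigma_M$.*

*Proof.* We count ordered tuples of $r$ distinct traps of size at most $M$ and $s$ distinct guards. First choose disjoint sets $X_1,\dots,X_r\subseteq I$ of sizes $m_i$ with sum $m$, a connected map on each, and $s$ further atoms of $I$. The event that these are traps with the chosen maps, and guards, imposes one condition on the rule of each atom of $I$. This condition has probability

- $k/(2n)+O(n^{-2})=(1+o(1))\lambda/N$ for an atom of some $X_i$;
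- $(1+o(1))g$ for one of the $s$ further atoms;
- $1-km/(2n)+O(n^{-2})$ for each of the remaining $N-O(1)$ atoms.

The product of the factors of the last kind tends to $e^{-\lambda m}$. There are $(1+o(1))N^{m+s}\prod_i (c_{m_i}/m_i!)$ choices. Summing over the sizes, disjoint tuples contribute $\tau_M^r\gamma^s+o(1)$.

Now take any tuple, and suppose that the set $S$ of all its atoms is not dense. Every atom of $S$ has an argument in $S$, and so exactly one. This defines a map $\pi:S\to S$ that extends each $\pi_{X_i}$ and fixes the guards. If $a\in S\setminus X_i$ and $\pi(a)\in X_i$, then $a$ is not a guard and belongs to another trap. It is then also tied to $X_i$, which is impossible. So the traps are distinct components of $\pi$, and they contain no guards. Overlapping tuples therefore have a dense union of bounded size, and contribute $O(1/n)$.

For cycles, $c_m$ is replaced by $(m-1)!$ and there is no condition on the remaining atoms. Distinct cycles of one map are disjoint, so overlapping tuples are again negligible. ∎

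For $0\le w<1$ we have $\sum_m c_m(we^{-w})^m/m!=-\ln(1-w)$ (Flajolet and Sedgewick 2009, Section II.5). By monotone convergence the series diverges at $w=1$. Let $\lambda^*\in(0,1]$ be the solution of $\lambda^*e^{-\lambda^*}=\lambda e^{-\lambda}$. Then
$$e^{-\tau_M}\ \text{decreases to}\ 1-\lambda^*\quad\text{as } M\to\infty.\tag{3}$$
Note that $\lambda^*=k/4$ for $k\le4$, while $\lambda^*<1$ for $k\ge5$.

### Large Withdrawals

Above the threshold, the remaining fixpoints of $D$ concentrate around one size, and their expected number is bounded.

**Proposition 4.** *For each $k\ge3$ there are constants $C,c>0$ and $0<\theta<1$ with the following property. If $N\le n$ and $kN/(2n)\ge 6/5$, then the sizes $0\le m\le N$ can be divided into central and non-central ones so that*

1. *$\beta(N,q_m,m)\le e^{-cm}$ for every non-central $m$;*
2. *the sum of $\beta(N,q_m,m)$ over the central $m$ is at most $C$;*
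3. *$(1-m/N)^2\le\theta\,(1-q_m)$ for every central $m$.*

*Proof.* Let $\alpha=N/n\geq 12/(5k)$ and $q(x)=\frac12(1-(1-\alpha x)^k)$, so that $q_m=q(m/N)$. Consider
$$\rho(x)=\frac{q(x)}x=\frac\alpha2\sum_{i=0}^{k-1}(1-\alpha x)^i .$$
We have $\rho(0)\ge6/5$, $\rho(1/2)\le1$, and $-k^2/4\le\rho'\le-\alpha^2/2$ on $[0,1]$. Hence $\rho(\xi)=1$ for a unique $\xi$, and $4/(5k^2)\le\xi\le1/2$. For $x=m/N$,
$$N\big(\sqrt x-\sqrt{q(x)}\big)^2=m\,\frac{(1-\rho(x))^2}{(1+\sqrt{\rho(x)})^2}\ge c'm\,(x-\xi)^2,$$
where $c'>0$ depends only on $k$.

Call $m$ central if $|x-\xi|\le\xi/4$. Item 1 follows from (2). For central $m$, (2) gives the bound $O(N^{-1/2})\,e^{-c''(m-\xi N)^2/N}$ with $c''>0$ depending only on $k$. Summing it proves item 2.

For item 3, if $x\ge\xi$ then $q(x)\le x$, so $(1-x)^2/(1-q(x))\le1-\xi$. If $3\xi/4\le x\le\xi$ then $q(x)\le\xi$, and the ratio is at most $(1-3\xi/4)^2/(1-\xi)$. This is at most $1-\xi/5$ because $\xi\le1/2$. So we may take $\theta=1-4/(25k^2)$. ∎

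## Fixed Arity

Up to arity four, the choice of semantics makes no difference for a typical program.

**Theorem 1.** *Let $k\in\{1,2,3,4\}$. Under each of the PSP, FLP and SFLP semantics, the expected number of answer sets of $P_{n,k}$ tends to $1-k/4$. With high probability the three semantics give the same answer sets, and for $k=4$ they give none.*

*Proof.* An SFLP answer set has no trap. By (1), Proposition 3 and (3), for every fixed $k$,
$$\limsup\ \mathbb E\,|SFLP(P_{n,k})|\le1-\lambda^*.\tag{4}$$
This settles $k=4$. For $k\le3$ we prove a matching lower bound for PSP.

Let $X\subseteq I$ have $m$ atoms. Under $\Pr_I$, the events $a\in U(X)$ for $a\in I$ are independent. By symmetry they have a common probability $u_m$, which is the same for all $X$ of size $m$. Given that $a$ has $j$ arguments in $X$, this probability is 0 for $j=0$ and $1/2$ for $j=1$, so it is at most $j/2$ in every case. Hence, for large $n$,
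$$u_m\le \frac{km}{2n}\le\frac45\cdot\frac mN .$$
By (2), the expected number of fixpoints of $U$ of size $m$ is $\beta(N,u_m,m)\le e^{-m/100}$. Propositions 1–3 now give
$$\liminf\ \Pr\nolimits_I\big(I\in PSP(P_{n,k})\big)\ge e^{-\tau_M}-\sum_{m>M}e^{-m/100}.$$
Letting $M\to\infty$ and using (1), we obtain $\liminf \mathbb E\,|PSP(P_{n,k})|\ge1-k/4$.

By (4) and the inclusions between the semantics, all three expectations converge to $1-k/4$. The expected size of $SFLP(P_{n,k})\setminus PSP(P_{n,k})$ therefore tends to 0, and this set is empty whp. ∎

From arity five on, the semantics separate. The difficulty is that Proposition 4 bounds the expected number of large supported countermodels only by a constant, which need not be below 1. We therefore look at supported models that have several guards, each of which lowers this expectation by a constant factor. The idea that short cycles shift a first moment in this way comes from small subgraph conditioning (Robinson and Wormald 1992).

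**Theorem 2.** *Let $k\ge5$ be fixed.*

1. *With high probability, $P_{n,k}$ has no FLP answer set.*
2. *The probability that $P_{n,k}$ is anomalous has a positive lower limit, and an upper limit of at most $1-\lambda^*<1$.*

*Proof (item 1).* An FLP answer set has no cycle. By (1) and Proposition 3, $\limsup\mathbb E\,|FLP(P_{n,k})|\le e^{-\sigma_M}$ for every $M$. Since $\lambda>1$, we have $\sigma_M\to\infty$. ∎

*Proof (item 2).* The upper bound follows from (4). For the lower bound, we first show that the expected number of SFLP answer sets stays away from 0. As $kN/(2n)\to\lambda\ge5/4$, Proposition 4 applies to balanced $I$ for large $n$.

Let $G$ be the number of guards. Take $X\subseteq I$ of central size $m$, put $x=m/N$, and condition $\Pr_I$ on $D(X)=X$. The rules remain independent, and no atom of $X$ is a guard. A guard in $I\setminus X$ lies outside $D(X)$ exactly when its second argument lies outside $X$. So each atom of $I\setminus X$ is a guard with conditional probability $g(1-x)/(1-q_m)$. By item 3 of Proposition 4, for every $s$,
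$$\mathbb E_I\Big[\tbinom Gs\,\Big|\,D(X)=X\Big]\le\frac1{s!}\left(\frac{Ng\,(1-x)^2}{1-q_m}\right)^s\le\frac{(Ng\theta)^s}{s!}.$$
Sum over $X$, using item 2 of that proposition. The probability that $G=s$ and $D$ has a fixpoint of central size is at most $C(Ng\theta)^s/s!$.

By Propositions 2 and 3, the probability that $G=s$ and $D$ has no nonempty fixpoint of size at most $M$ tends to $e^{-\tau_M}e^{-\gamma}\gamma^s/s!$. A fixpoint of non-central size above $M$ exists with probability at most $\sum_{m>M}e^{-cm}$. Combining the three estimates and letting $M\to\infty$,
$$\liminf\ \Pr\nolimits_I\big(I\in SFLP(P_{n,k})\big)\ \ge\ \frac{\gamma^s}{s!}\Big((1-\lambda^*)e^{-\gamma}-C\theta^s\Big).$$
Since $\lambda^*<1$ and $\theta<1$, the right side is positive for some $s$. By (1), the number $S$ of SFLP answer sets satisfies $\liminf\mathbb E S>0$.

It remains to pass from the expectation to a probability. Let $Z\ge S$ be the number of supported models. Given that $I$ is supported, $I\triangle X$ is supported iff the atoms whose bodies change value are exactly those of $X$. Hence
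$$\mathbb E Z^2=\sum_{m=0}^n\beta(n,q_m,m),$$
which is bounded by Proposition 4 with $N=n$. By the Cauchy–Schwarz inequality, $\Pr(S>0)\ge(\mathbb ES)^2/\mathbb EZ^2$ has a positive lower limit. Together with item 1, this proves the claim. ∎

The last paragraph also applies to $k=3$, where $\mathbb ES\to1/4$. So SFLP answer sets exist with probability bounded away from zero at arities three and five, but with vanishing probability at arity four.

## Growing Arity

The lower bound obtained in Theorem 2 is very small. We now determine the limiting probability when $k=k(n)$ tends to infinity, at any rate. The plan is to show that, after any bounded number of supported models and supported countermodels in general position has been planted, one more of each kind is still expected.

A *test* is a pair $(W,V)$ with $W\subseteq V\subseteq\mathcal B$. It *succeeds* if $T(W)\cap V=W$. Thus $(I,\mathcal B)$ succeeds iff $I$ is a supported model of $P$. In that case, $(J,I)$ succeeds iff $J$ is a supported model of $P^I$. The *cells* of a list of sets are the classes of atoms that belong to the same sets of the list. Summing over cell counts, as we do below, is familiar from the enumeration of attractors (Samuelsson and Troein 2003).

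**Definition 6 (Generic Sequences).** A sequence of tests $(W_1,V_1),\dots,(W_l,V_l)$ is *generic* if, for each $j$, the set $V_j$ is a nonempty union of cells of $W_1,\dots,W_{j-1}$, and $W_j$ contains between one third and two thirds of each cell in this union.

In a generic sequence the sets $W_j$ are distinct, and each of their cells has at least $\delta n$ atoms, where $\delta=3^{-l}$.

**Proposition 5.** *Let $k\to\infty$ and fix $l$. Condition on the success of a generic sequence $(W_1,V_1),\dots,(W_l,V_l)$. Let $V$ be a nonempty union of its cells such that $W_j\subseteq V$ implies $V\subseteq V_j$. Consider the successful tests $(W,V)$ with $W\notin\{W_1,\dots,W_l\}$. The expected number of those that extend the sequence generically tends to 1, and the expected number of the others tends to 0. Both limits are uniform in the sequence and in $V$.*

*Proof.* The condition is an intersection of independent events $E_a$, one for each rule, and $E_a$ prescribes the value of $A_a$ at some of the $W_j$. Two sets differing in at least $zn$ atoms select the same row of $\varphi_a$ with probability at most $(1-z)^k$. So the $W_j$ select distinct rows with probability $1-o(1)$. For large $n$ this gives $\Pr(E_a)\ge1/C$, where $C=2^{l+2}$.

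Let $\eta=k^{-1/2}$. Call $W$ *near* if $|W\triangle W_j|\le\eta n$ for some $j$, and *far* otherwise. We may assume $\eta<\delta/3$.

*Near sets.* Let $X=W\triangle W_j$ have size $m$, with $1\le m\le\eta n$. The set $W_j\setminus V$ is a union of cells contained in $X$, so it is empty. Hence $W_j\subseteq V\subseteq V_j$ and $T(W_j)\cap V=W_j$. Therefore $(W,V)$ succeeds iff the atoms of $V$ whose bodies change value between $W_j$ and $W$ are exactly those of $X$.

Let $h=1-(1-m/n)^k$ be the probability that $a$ has an argument in $X$. The conditional probability of a change is at most $Ch$. We claim that it is at least $h/C$. Given the first position holding an argument in $X$, the other $k-1$ arguments are independent and uniform in $\mathcal B$ or in $\mathcal B\setminus X$. Any two of $W_1,\dots,W_l,W$, except the pair $W_j,W$, differ in at least $\delta n/2$ atoms outside $X$. So, for large $n$, all $l+1$ rows are distinct with probability at least $1/2$. In that case $E_a$ and a change both occur with probability at least $2^{-l-1}$, which proves the claim.

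Put $y=hn/m$. Since $|V\setminus X|\ge\delta n/2$, the sets at distance $m$ from $W_j$ contribute at most
$$\binom nm(Ch)^m e^{-h\delta n/(2C)}\le\big(eCy\,e^{-\delta y/(2C)}\big)^m .$$
The function $(1-(1-z)^k)/z$ is nonincreasing, so $y\ge(1-(1-\eta)^k)/\eta\ge\sqrt k/2$. The base of the power thus tends to 0 uniformly in $m$. Summing over $m\ge1$ and $j$, near sets contribute $o(1)$.

*Far sets.* Let the cells inside $V$ have sizes $n_1,\dots,n_d$, and let $\mathbf m=(m_1,\dots,m_d)$ count the atoms of $W$ in them. This vector determines whether $W$ is far. By symmetry, it also determines the conditional probability $p_i(\mathbf m)$ that a given atom of the $i$-th cell lies in $T(W)$. The sets with vector $\mathbf m$ contribute
$$f(\mathbf m)=\prod_{i=1}^d\beta\big(n_i,p_i(\mathbf m),m_i\big).$$
A row selected by no $W_j$ holds a fair bit. So for far sets, $|p_i(\mathbf m)-\frac12|\le Cl\,e^{-\sqrt k}=o(1)$.

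Let $Q$ be the box of integer vectors with $n_i/3\le m_i\le2n_i/3$ for all $i$. These describe the generic extensions, which differ from each $W_j$ in at least $\delta n/3$ atoms and so are far. For far vectors outside $Q$, (2) shows that $f(\mathbf m)$ is exponentially small in $n$. There are at most $(n+1)^d$ of them, so they contribute $o(1)$.

*Generic sets.* It remains to show that $\sum_{\mathbf m\in Q}f(\mathbf m)\to1$. Let $W$ and $W'$ have vectors in $Q$ and differ in a single atom $b$. Given the arguments of $a$, the events $E_a\cap\{a\in T(W)\}$ and $E_a\cap\{a\in T(W')\}$ are equally likely, unless $b$ is an argument and $W$ or $W'$ selects the same row as some $W_j$. This exception has probability at most
$$\frac kn\cdot2l\,(1-\delta/3)^{k-1}=o(1/n).$$
Let $\mu(\mathbf m)=(n_ip_i(\mathbf m))_{i\le d}$. It follows that on $Q$, in the 1-norm,
$$\|\mu(\mathbf m)-\mu(\mathbf m')\|\le\varepsilon\|\mathbf m-\mathbf m'\|\quad\text{with }\varepsilon=o(1).\tag{5}$$

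Let $\mathbf m^*\in Q$ minimize $\|\mu(\mathbf m)-\mathbf m\|$, and let $\Delta$ be the minimum. Rounding $\mu(\mathbf m^*)$ gives a vector in $Q$. Comparing with this vector and using (5) yields $\Delta\le d+\varepsilon(\Delta+d)$. So $\Delta\le3d$ for large $n$.

Fix $R>0$. If $\|\mathbf m-\mathbf m^*\|\le R\sqrt n$, then $\mathbf m\in Q$ for large $n$, and (5) gives $p_i(\mathbf m)-p_i(\mathbf m^*)=o(n^{-1/2})$. By the de Moivre–Laplace local limit theorem, uniformly in this ball,
$$f(\mathbf m)=(1+o(1))\prod_i\beta\big(n_i,p_i(\mathbf m^*),m_i\big).$$
The product is a probability distribution on vectors with mean $\mu(\mathbf m^*)$. By Chebyshev's inequality it gives the ball mass $1-O(R^{-2})$.

For $\mathbf m\in Q$ outside the ball and large $n$, (5) gives $\|\mathbf m-\mu(\mathbf m)\|\ge\frac12\|\mathbf m-\mathbf m^*\|$. By (2),
$$f(\mathbf m)=O(n^{-d/2})\,e^{-c\|\mathbf m-\mathbf m^*\|^2/n}$$
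for some $c>0$ depending only on $l$. The upper limit of the sum of these terms tends to 0 as $R\to\infty$. Letting $n\to\infty$ and then $R\to\infty$ completes the proof. ∎

Proposition 5 says nothing about extensions of non-generic sequences. The following truncated form of the method of moments does not need them.

**Proposition 6.** *For each $n$, let $\Xi$ be a random subset of a finite set, with some of its elements marked. Let a nonempty, prefix-closed family of sequences of distinct elements be called generic. Let $\nu,\kappa>0$. Suppose that for each $l\geq0$, uniformly over generic sequences of length $l$ and conditioned on the sequence lying in $\Xi$:*

1. *the expected number of further elements of $\Xi$ extending it generically tends to $\nu$;*
2. *the expected number of other further elements of $\Xi$ tends to 0;*
3. *the probability that all its members are marked tends to $\kappa^l$.*

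*Then the number of marked elements converges to a Poisson variable with mean $\nu\kappa$.*

*Proof.* By induction, the expected number of generic sequences of length $l$ in $\Xi$ tends to $\nu^l$. Let $\varepsilon_l(n)$ be the probability that $\Xi$ contains a non-generic sequence of $l$ distinct elements. Considering its shortest non-generic prefix shows that $\varepsilon_l(n)\to0$. Choose $\omega(n)\to\infty$ so slowly that $\omega^l\varepsilon_l\to0$ for every $l$.

Let $S'$ be the number of marked elements if $|\Xi|\le\omega$, and 0 otherwise. Non-generic sequences contribute at most $\omega^l\varepsilon_l$ to its $l$-th factorial moment. Given a generic sequence of length $l$ in $\Xi$, Markov's inequality bounds the probability of $|\Xi|>\omega$ by $(l+\nu+o(1))/\omega=o(1)$. So generic sequences contribute $(\nu\kappa)^l+o(1)$, and $S'$ has the stated limit. The case $l=0$ shows that whp $S'$ is the number of marked elements. ∎

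**Theorem 3.** *Let $k=k(n)\to\infty$. With high probability $P_{n,k}$ has no FLP answer set, and its number of SFLP answer sets converges to a Poisson variable with mean $1/e$. Hence $P_{n,k}$ is anomalous with probability tending to $1-e^{-1/e}$.*

*Proof.* Under $\Pr_I$, the events $a\in D(\{a\})$ for $a\in I$ are independent and have probability $q_1$. Each of them refutes $I$ under FLP. Since $nq_1\ge\min(k,n)/4\to\infty$, (1) gives $\mathbb E\,|FLP(P_{n,k})|\to0$.

For SFLP we apply Proposition 6 twice. First fix $r\ge1$, and condition on the success of a generic sequence $(I_1,\mathcal B),\dots,(I_r,\mathcal B)$. Let $\Xi$ consist of the successful tests $(J,I_i)$ with $J\subsetneq I_i$, all of them marked. Call a sequence of such tests generic if appending it to the given sequence yields a generic one.

Consider such a combined sequence, and let $V=I_i$. For $i'\ne i$, the set $I_{i'}\setminus I_i$ is a nonempty union of cells of $I_1,\dots,I_r$. So neither $I_{i'}$ nor any $W_j$ with $V_j=I_{i'}$ is contained in $V$. The sets $W_j\subseteq V$ are therefore $I_i$ itself and those with $V_j=I_i$. Hence Proposition 5 applies, and it counts exactly the further elements of $\Xi$ with second component $I_i$.

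Summing over $i$, we can apply Proposition 6 with $\nu=r$ and $\kappa=1$. So $\Xi$ is empty with probability tending to $e^{-r}$. This is the event that $I_1,\dots,I_r$ are all SFLP answer sets. The limit is uniform, because the generic sequence was arbitrary for each $n$.

Now drop the conditioning. Let $\Xi$ consist of the successful tests $(I,\mathcal B)$, and mark those for which $I$ is an SFLP answer set. Proposition 5 with $V=\mathcal B$ gives the first two hypotheses of Proposition 6 with $\nu=1$. We have just proved the third with $\kappa=1/e$. ∎

The theorem also describes large fixed arities, and programs with no restriction on the arity.

**Corollary 1.**

1. *For every $\varepsilon>0$ and every sufficiently large fixed $k$, the probability that $P_{n,k}$ is anomalous is within $\varepsilon$ of $1-e^{-1/e}$ for all sufficiently large $n$.*
2. *Among all $2^{n2^n}$ programs with exactly one rule for each of $n$ atoms, the fraction of anomalous ones tends to $1-e^{-1/e}$.*

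*Proof.* If item 1 failed, a diagonal choice would give a sequence $k(n)\to\infty$ contradicting Theorem 3. For item 2, take $k=n^2$. With probability at least $1-n^2e^{-n}$, every atom is an argument of every rule. Distinct interpretations then select distinct rows, so the bodies are independent, uniformly random generalized atoms. ∎

## Conclusion

For random programs with one rule per atom and uniformly random tables, the anomaly of Alviano and Faber has a threshold in the arity. Up to arity four it is asymptotically absent, and every semantics lying between PSP and SFLP gives the same answer sets with high probability. From arity five on it occurs with probability bounded away from zero, and for large arity that probability approaches $1-e^{-1/e}$. In this range, with high probability, every SFLP answer set is one that FLP rejects. Random programs thus supply the examples that Alviano and Faber asked for, although synthetic ones.

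The proofs also show what these additional answer sets look like. For fixed $k\ge5$, Proposition 3 implies that they typically contain short cycles of mutual support, as the answer set of $P_1$ does. SFLP accepts them because no withdrawal ends in a supported model of the reduct. Whether this is desirable is a modeling question that our results leave open.

Several questions remain. For fixed $k\ge5$ we have not shown that the probability of the anomaly converges, and our lower bound for $k=5$ is not numerically useful. It would be interesting to treat other distributions, such as random aggregates, several rules per atom, or disjunctive heads. Finally, one could ask the same question for chain answer sets (Alviano and Faber 2019), which were proposed as a later alternative to SFLP.
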